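# Three estimates bracket the fit

Claude

*Autonomous unpublished manuscript*

### A simpler proof that fitted target encoding is optimal on sparse levels, and of the limits on estimating their information

## Abstract

Hernández (2026) proved that, for exchangeable target rates, smoothed target encoding with a moment-matched beta prior equals the Bayes oracle on levels seen at most once, and that marginal likelihood finds this prior when no level is seen more than twice. We prove this at full strength without an argmax theorem or a limiting likelihood. Each of the three possible label counts of a twice-seen level gives an explicit estimate of the smoothing parameter, and the likelihood fit is never further from the truth than the worst of the three. Consistency then follows from the law of large numbers, together with a finite-sample error bound. We also give elementary proofs of the companion results on popularity, on partial identification of the mutual information and on its likelihood interval. For the last, we show that the ends of the identified set have no kinks at interior moment vectors, which removes a caveat of the original statement.

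## 1 Introduction

A categorical feature with many levels is often summarised by one number per level. If level $x$ occurs $n_x$ times in training, with $k_x$ positive labels, that number is

$$r_x=\frac{k_x+s\hat\mu}{n_x+s},$$

where $\hat\mu$ is the overall label rate and $s$ is a smoothing strength. Hernández (2026), cited below as H26, studies this rule when the $n_x$ are very small, and answers three questions.

- (a) When does the rule, with $s$ fitted, predict as well as the Bayes oracle?
- (b) What is the oracle when a level's rate depends on its popularity?
- (c) How much do such data reveal about $I(X;Y)$?

H26 labels none of its results a theorem. We take as its main theorem the answer to (a), the question in its title. This consists of its Propositions 1 and 3 and Corollary 1, and is our Theorem 1. Since a reader may give equal weight to (b) and (c), we also prove the central results on those.

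**The fit lies between three explicit numbers.** Only twice-seen levels affect the fit, and they fall into three cells. Subtract each cell's probability from its term in the log-likelihood. This changes the total by a constant, and each term now peaks where its own cell is fitted exactly. A sum of single-peaked functions has its maximum between the outermost peaks. All three peaks converge to the moment-matched value, so the fit does too.

**What is and is not new.** The statements are those of H26, apart from the finite-sample bounds and Proposition 4. The exactness identity and the two-point lower bound already have minimal proofs, which we repeat. Our proof for (b) writes out an explanation given informally in H26, and we claim no gain there. The other proofs use classical devices, credited in Section 2, to avoid the general theorems on which H26 relies.

**Contributions.**

| Result | Proof in H26 uses | Proof here uses |
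|---|---|---|
| Optimality of the fitted encoder (Theorem 1; H26, Prop. 3) | population likelihood, Gibbs' inequality, argmax theorem for random concave functions | $f\log y-y$ peaks at $y=f$; law of large numbers |
| Worst-case width (Proposition 2; H26, Prop. 8) | duality of moment matching and best approximation, cited | a tangent to a concave function of one variable |
| Likelihood interval (Proposition 3; H26, Prop. 9) | local asymptotic normality, Chernoff's cone theory, Wald consistency, Berge's theorem | Taylor's formula for $\log(1+y)$; central limit theorem |

The last proof also uses, as H26 does, compactness of the set of priors and basic facts on convex functions.

**Scope and organisation.** The target is binary, and no result of H26 is assumed. Section 2 covers earlier work and Section 3 fixes notation. Sections 4–6 treat (a)–(c), and Appendix A has the proofs. The main theorem needs only Sections 3 and 4 and Appendix A.1.

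## 2 Related work

**Target encoding and credibility.** The encoder is due to Micci-Barreca (2001). As H26 notes, its exactness after one observation is a case of Bühlmann's (1967) credibility formula. Hernández and Samengo (2019, Section 4) solve the likelihood equation for levels of size at most two when the mean is $1/2$. For data consisting only of pairs, the fit is essentially the intraclass kappa (Bloch and Kraemer, 1989). Theorem 1 allows any consistent estimate of any mean.

**Consistency of likelihood fits.** H26 applies Theorem 2.7 of Newey and McFadden (1994). Two textbook routes are also available. One shows that the score is monotone and finds the sign of its limit on each side of the truth (van der Vaart, 1998, Lemma 5.10). The other, in the style of Rao (1957), bounds the fitted divergence, converts it to a distance by a Pinsker-type inequality and inverts the parametrisation. Both are short, and our saving over them is mainly in ingredients: Lemma 1 bounds the parameter directly, for every data set, with no limiting score or divergence inequality. Subtracting the cell probabilities is the multinomial–Poisson device (Baker, 1994), and the remark on single-peaked functions is folklore. We have not seen them combined in this way, though the argument is elementary enough to have been noticed before.

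**Moment matching and approximation.** The duality behind Proposition 2 appears in Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) derive it from the Hahn–Banach and Riesz theorems, Wu and Yang (2016, Appendix E) from Chebyshev alternation and Lagrange interpolation, and Collier, Comminges and Tsybakov (2018) from optimisation over signed measures. We use the supporting-hyperplane idea of Smolyak's lemma (see Bakhvalov, 1971), one coordinate at a time as in the extension step of the Hahn–Banach theorem. Singh and Singh (2026) study the same identification limit for another functional of a binomial mixture.

**Likelihood regions.** Coverage at the ends of an identified set is studied by Imbens and Manski (2004) and, for profile likelihoods, by Chen, Christensen and Tamer (2018). Here the log-likelihood ratio is exactly a sum of terms $\log(1+\xi\cdot d)$. We bound $d$ first and expand afterwards, as Owen (1990) does for such sums in empirical likelihood. The zero count in Proposition 4 is a standard tool for moment spaces (Karlin and Studden, 1966).

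## 3 Setup

**Levels and counts.** Level $x$ has popularity $p_x=P(X=x)$ and rate $q_x=P(Y=1\mid X=x)$. Given these, the $N$ training rows are i.i.d. There are $F_n$ levels with $n_x=n$, of which $F_{n,k}$ have $k_x=k$.

**Assumption 1 (Exchangeability).** The rates are independent of the popularities and are i.i.d. with law $\pi$ on $[0,1]$.

Under this assumption we condition on the level sizes. The levels are then independent, and a level of size $n$ has $K=k$ positive labels, in uniformly random order, with probability

$$P_\pi(k\mid n)=\binom nk\,\mathbb E_\pi\big[q^k(1-q)^{n-k}\big].\tag{1}$$

This is an affine function of the moments $m_1,\dots,m_n$, where $m_j=\mathbb E_\pi q^j$. We assume $\pi((0,1))>0$, so all these probabilities are positive.

**The oracle and the regret.** Given $K=k$, the next label is positive with probability

$$p_\pi(k,n)=\frac{\mathbb E_\pi[q^{k+1}(1-q)^{n-k}]}{\mathbb E_\pi[q^{k}(1-q)^{n-k}]}.\tag{2}$$

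The expected log-loss of a predictor $r(k,n)$ therefore exceeds that of this oracle by

$$\Delta_n(r)=\sum_kP_\pi(k\mid n)\,\mathrm{kl}\big(p_\pi(k,n)\,\|\,r(k,n)\big),\tag{3}$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

**The beta encoder.** Put $t=1/(1+s)$. The prior $\mathrm{Beta}(\mu s,(1-\mu)s)$ has mean $\mu$ and variance $\mu(1-\mu)t$, and predicts $(k+\mu s)/(n+s)$. The values $t=0,1$ are understood as limits.

In Section 4 we assume, as H26 does, that $\pi$ is not a point mass. We set $\mu=m_1$ and $t_\pi=\mathrm{Var}_\pi(q)/(\mu(1-\mu))\in(0,1)$. The *matched beta* $B^\pi$ has parameters $(\mu,t_\pi)$, so it shares $m_1,m_2$ with $\pi$. Its smoothing strength is $s_\pi=1/t_\pi-1$.

## 4 Moment exactness

### 4.1 The main theorem

**Theorem 1 (The fitted encoder is the oracle on sparse levels).** Let Assumption 1 hold.

1. The priors $B^\pi$ and $\pi$ give the same law of $K$ for $n\le2$ and the same predictions for $n\le1$. They give the same predictions at $n=2$ if and only if their third moments agree, which holds when $\pi$ is symmetric about $1/2$.

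2. Suppose all $n_x\le2$ and $F_2\ge1$, and fix the beta's mean at $\hat\mu\in(0,1)$. Up to a constant, the marginal log-likelihood is $\ell(t)=\sum_kF_{2,k}\log P_t(k)$, where, with $\hat\sigma=\hat\mu(1-\hat\mu)$,
$$P_t(0)=(1-\hat\mu)^2+\hat\sigma t,\qquad P_t(1)=2\hat\sigma(1-t),\qquad P_t(2)=\hat\mu^2+\hat\sigma t.\tag{4}$$
It is strictly concave and has a unique maximiser $\hat t$ on $[0,1]$.

3. If also $F_2\to\infty$ and $\hat\mu\to\mu$ in probability, then $\hat t\to t_\pi$ and $\hat s\to s_\pi$. The fitted encoder converges to $p_{B^\pi}$. Its regret tends to zero for $n\le1$, and for $n\le2$ when the third moments agree. All limits are in probability.

### 4.2 The bracket

Let $f_k=F_{2,k}/F_2$, and let $t_k$ be the real solution of $P_t(k)=f_k$:

$$t_0=\frac{f_0-(1-\hat\mu)^2}{\hat\sigma},\qquad t_1=1-\frac{f_1}{2\hat\sigma},\qquad t_2=\frac{f_2-\hat\mu^2}{\hat\sigma}.\tag{5}$$

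These numbers need not lie in $[0,1]$. Part 3 rests on the following deterministic fact.

**Lemma 1 (Bracketing).** For every $\tau\in[0,1]$,
$$|\hat t-\tau|\le\max_{k=0,1,2}|t_k-\tau|.$$

The lemma also gives the rate for which H26 appeals to M-estimation theory.

**Corollary 1 (Error bound).** In the setting of part 2,
$$|\hat t-t_\pi|\le\frac{\max_k|f_k-P_\pi(k\mid2)|+2|\hat\mu-\mu|}{\hat\mu(1-\hat\mu)}.$$
If $\hat\mu$ is the empirical label rate, then $\hat t-t_\pi=O_p(F_2^{-1/2})$ and the regrets in part 3 are $O_p(1/F_2)$.

## 5 Popularity and the shift

In this section the pairs $(p_x,q_x)$ may have any joint law. Let $\pi_n^*$ be the law of the rate at a test row's level, given that this level was seen $n$ times in training. Let $p^*(k,n)$ be the probability of a positive test label, given also that the level had $k$ positive labels. A superscript $+$ marks counts in a sample of $N+1$ rows, and $F_j^+(A)$ counts only levels with $q_x\in A$.

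**Proposition 1 (Shift identity; H26, Prop. 6).** Whenever the conditioning events have positive probability,
$$\pi_n^*(A)=\frac{\mathbb EF^+_{n+1}(A)}{\mathbb EF^+_{n+1}},\qquad p^*(k,n)=\frac{(k+1)\,\mathbb EF^+_{n+1,k+1}}{(k+1)\,\mathbb EF^+_{n+1,k+1}+(n+1-k)\,\mathbb EF^+_{n+1,k}}.$$

## 6 Mutual information

We return to Assumption 1 and suppose all $n_x\le L$.

### 6.1 Partial identification

Let $h$ be the binary entropy, and put $I(\rho)=h(\mathbb E_\rho q)-\mathbb E_\rho h(q)$ for a prior $\rho$. As in H26, the estimand is $I=I(\pi)$. Let $\mathcal M_L\subset\mathbb R^L$ be the set of vectors of the first $L$ moments of priors on $[0,1]$. The priors with moments $u$ form a convex, weakly compact set, so their values of $I(\rho)$ fill an interval $\mathcal I_L(u)=[I_{\rm lo}(u),I_{\rm hi}(u)]$.

For continuous $f$, let $W_j(f)$ be the supremum of $\mathbb E_\rho f-\mathbb E_{\rho'}f$ over pairs of priors that share their first $j$ moments. Thus $W_0(f)=\max f-\min f$, and $W_L(h)$ is the largest width of $\mathcal I_L$.

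**Lemma 2 (Removing one moment).** For continuous $f$ and $j\ge1$, there is a real $a$ with $W_{j-1}(f-aq^j)\le W_j(f)$.

**Proposition 2 (Partial identification; H26, Prop. 8).** For every estimator $\hat I$, every $u\in\mathcal M_L$ and any number of levels, some prior $\rho$ with moments $u$ satisfies
$$\mathbb E_\rho|\hat I-I(\rho)|\ge\tfrac12\big(I_{\rm hi}(u)-I_{\rm lo}(u)\big).$$
Moreover, with $g$ ranging over polynomials,
$$\sup_u\tfrac12\big(I_{\rm hi}(u)-I_{\rm lo}(u)\big)=\min_{\deg g\le L}\ \max_{[0,1]}|h-g|.$$

### 6.2 The likelihood interval

Now write $\ell(\rho)=\sum_{n,k}F_{n,k}\log P_\rho(k\mid n)$. For $c\ge0$, let $\hat C_c$ be the set of values $I(\rho)$ over priors with $\ell(\rho)\ge\max\ell-c$. Let $m=(m_1,\dots,m_L)$ be the true moment vector. Suppose the number $F$ of seen levels tends to infinity, with $F_n/F\to\omega_n$ and $\omega_L>0$.

**Proposition 3 (Coverage and width; H26, Prop. 9).**

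(i) The likelihood is a function $\ell(u)$ of the first $L$ moments. Hence $\hat C_c=\bigcup_{u\in\hat M_c}\mathcal I_L(u)$, where $\hat M_c=\{u\in\mathcal M_L:\ell(u)\ge\max\ell-c\}$. In particular, $m\in\hat M_c$ implies $\mathcal I_L(m)\subseteq\hat C_c$.

(ii) For fixed $c$, $\liminf P(\mathcal I_L(m)\subseteq\hat C_c)\ge P(\chi_L^2\le2c)$, even if $m$ is a boundary point.

(iii) If $c=o(F)$ and $\epsilon>0$, then $\hat C_c\subseteq[I_{\rm lo}(m)-\epsilon,I_{\rm hi}(m)+\epsilon]$ with probability tending to one. For interior $m$ and fixed $c$, the excess width is $O_p(F^{-1/2})$.

(iv) The function $I_{\rm hi}$ is concave, and $I_{\rm lo}$ is a difference of convex functions. Let $m$ be interior and $2c=\chi^2_{1,1-\alpha}$. If $I_{\rm lo}(m)<I<I_{\rm hi}(m)$, then $P(I\in\hat C_c)\to1$. If $I$ is an end of a non-degenerate $\mathcal I_L(m)$, and that end is differentiable at $m$ with non-zero gradient, then $P(I\in\hat C_c)\to1-\alpha/2$.

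Parts (ii)–(iv) come from one description of the rescaled region $S_c=\sqrt F(\hat M_c-m)$.

**Lemma 3 (The region is nearly a ball).** After a fixed linear change of coordinates, there are random vectors $Z=Z_F$, converging in law to a standard normal vector in $\mathbb R^L$, such that:

(a) $\sup_{z\in S_c}|z|=O_p(\sqrt{1+c})$ for any sequence of cutoffs $c$;

(b) $2(\max\ell-\ell(m))\le|Z|^2+o_p(1)$;

(c) for interior $m$, fixed $c>0$ and $0<\epsilon<\sqrt{2c}$, with probability tending to one $S_c$ lies between the balls with centre $Z$ and radii $\sqrt{2c}\pm\epsilon$.

H26 adds to (iv) that the ends are differentiable almost everywhere, and warns that coverage can drop below $1-\alpha$ at a kink. The next result strengthens the first statement and shows that the second case never occurs. It is not used in the other proofs.

**Proposition 4 (No kinks).** At every interior point $u$ of $\mathcal M_L$, both ends are differentiable and $I_{\rm lo}(u)<I_{\rm hi}(u)$. If $L\ge2$, both gradients are non-zero. Hence, for $L\ge2$, the coverage in (iv) tends to $1$ or $1-\alpha/2$ at every interior $m$.

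## 7 Discussion

**Why the proofs are short.** In both likelihood problems the cell probabilities are affine in the parameter. With one parameter, each cell has its own best value, and these values bracket the fit. With several, the log-likelihood ratio has a global quadratic upper bound, which gives consistency and the rate in one step.

**Limitations.** As in H26, consistency is proved only for levels of size at most two, and the coverage statements are pointwise. We do not revisit the second-order regret formulas of H26, its other lower bounds, its popularity corrections, or its numerical and empirical results.

## A Proofs

### A.1 Section 4

**Proof of Theorem 1, parts 1 and 2.** Formula (1) for $n\le2$ and formula (2) for $n\le1$ involve only $m_1,m_2$, which the two priors share. At $n=2$, formula (2) involves only $m_1,m_2,m_3$, and $p_\pi(2,2)=m_3/m_2$. This gives the equivalence. If $\pi$ is symmetric then so is $B^\pi$, and $\mathbb E(q-\frac12)^3=0$ determines $m_3$ from $m_1,m_2$ for both.

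A level seen at most once has likelihood $1$, $\hat\mu$ or $1-\hat\mu$, whatever $t$ is. For a level seen twice, inserting the moments $\hat\mu$ and $\hat\mu^2+\hat\sigma t$ in (1) gives (4). The likelihood is continuous on $[0,1]$ and positive inside, and the logarithm of a non-constant affine function is strictly concave. So the maximiser exists and is unique. ∎

**Proof of Lemma 1.** The $P_t(k)$ sum to one, so

$$\frac{\ell(t)}{F_2}-1=\sum_{k=0}^2\big[f_k\log P_t(k)-P_t(k)\big].$$

For $f\ge0$, the function $f\log y-y$ increases strictly as $y\ge0$ moves towards $f$ (with $0\log0=0$). Hence the $k$th term increases strictly as $t\in[0,1]$ moves towards $t_k$. If $\hat t$ were further from $\tau$ than every $t_k$, a small step from $\hat t$ towards $\tau$ would stay in $[0,1]$ and approach all three $t_k$. It would increase $\ell$, a contradiction. ∎

**Proof of Theorem 1, part 3.** By the law of large numbers and part 1, $f_k$ converges in probability to the value of (4) at $(\hat\mu,t)=(\mu,t_\pi)$. So each $t_k$ in (5) tends to $t_\pi$, and Lemma 1 with $\tau=t_\pi$ gives $\hat t\to t_\pi$. The smoothing strength, the predictions and the regret (3) are continuous in $(\hat\mu,\hat t)$ at $(\mu,t_\pi)$. Part 1 says that the regret there is zero in the stated cases. ∎

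**Proof of Corollary 1.** Each expression in (4) has slope at least $\hat\sigma$ in absolute value as a function of $t$, and is $2$-Lipschitz as a function of $\hat\mu\in[0,1]$. Thus

$$\hat\sigma\,|t_k-t_\pi|\le|f_k-P_{t_\pi}(k)|\le|f_k-P_\pi(k\mid2)|+2|\hat\mu-\mu|,$$

and Lemma 1 gives the bound. The $f_k$ and the empirical rate are unbiased, with $\mathrm{Var}\,f_k\le1/(4F_2)$ and $\mathrm{Var}\,\hat\mu\le\sum_xn_x^2/(4N^2)\le1/(4F_2)$. Chebyshev's inequality gives the rate for $\hat t$. The predictions are smooth near $(\mu,t_\pi)$, and $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$, which gives the rate for the regret. ∎

### A.2 Section 5

**Proof of Proposition 1.** Append the test row to the training rows. The $N+1$ rows are exchangeable. So, for each kind of row below, the probability that the test row is of that kind is the expected number of such rows divided by $N+1$.

- There are $(n+1)F^+_{n+1}(A)$ rows whose level has its rate in $A$ and exactly $n$ other rows.
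- There are $(k+1)F^+_{n+1,k+1}$ positive rows whose level has $n$ other rows, $k$ of them positive.
- There are $(n+1-k)F^+_{n+1,k}$ negative rows whose level has $n$ other rows, $k$ of them positive.

Both formulas follow by taking ratios. ∎

### A.3 Section 6.1

**Proof of Lemma 2.** Let $\rho,\rho'$ range over pairs that share $j-1$ moments. The points

$$(x,y)=\big(\mathbb E_\rho q^j-\mathbb E_{\rho'}q^j,\ \mathbb E_\rho f-\mathbb E_{\rho'}f\big)$$

form a bounded convex set in the plane, symmetric about the origin. Its upper boundary $\varphi(x)$ is a concave function on an interval centred at $0$, and $\varphi(0)=W_j(f)$. Let $a$ be the right derivative of $\varphi$ at $0$, or $a=0$ if the interval is a point. Concavity gives $y-ax\le\varphi(0)$ on the whole set, which is the claim. ∎

**Proof of Proposition 2.** By (1), two priors attaining the ends of $\mathcal I_L(u)$ give the data the same law. Take expectations in $|\hat I-I_{\rm lo}|+|\hat I-I_{\rm hi}|\ge I_{\rm hi}-I_{\rm lo}$ to get the first claim.

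For every polynomial $g$ of degree at most $L$,
$$W_L(h)=W_L(h-g)\le2\max|h-g|.$$
Applying Lemma 2 for $j=L,\dots,1$ in turn produces such a $g$ with $W_0(h-g)\le W_L(h)$. Choose its constant term so that the range of $h-g$ is centred at zero. Then $2\max|h-g|=W_0(h-g)\le W_L(h)$. ∎

### A.4 Section 6.2

We use three standard facts about a finite convex function on a convex subset of $\mathbb R^L$. In the interior of its domain it is locally Lipschitz, it has a subgradient at each point, and it is differentiable wherever that subgradient is unique (Rockafellar, 1970, Theorems 10.4, 23.4 and 25.1). The last two are needed only for Proposition 4.

Let $H_-(u)$ and $H_+(u)$ be the minimum and maximum of $\mathbb E_\rho h$ over priors with moments $u$. Mixing priors shows that $H_-$ is convex and $H_+$ is concave. Also

$$I_{\rm hi}(u)=h(u_1)-H_-(u),\qquad I_{\rm lo}(u)=h(u_1)-H_+(u).\tag{6}$$

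**Proof of Lemma 3.** Write $P_u(k\mid n)$ for the affine function of $u\in\mathbb R^L$ given by (1). Define vectors $\xi_{n,k}$ by

$$P_{m+d}(k\mid n)/P_m(k\mid n)=1+\xi_{n,k}\cdot d.$$

The vectors $\xi_x=\xi_{n_x,k_x}$ of the seen levels are independent and uniformly bounded. They are centred because $\sum_kP_u(k\mid n)\equiv1$. Their average covariance tends to
$$J=\sum_{n,k}\omega_nP_m(k\mid n)\,\xi_{n,k}\xi_{n,k}^\top.$$
If $d^\top Jd=0$, then $P_{m+d}(\cdot\mid L)=P_m(\cdot\mid L)$. This forces $d=0$, since the polynomials $q^k(1-q)^{L-k}$ span those of degree at most $L$. So we may choose coordinates in which $J=\mathrm{Id}$. By the central limit theorem and the law of large numbers for bounded independent summands,

$$Z=F^{-1/2}\sum_x\xi_x\Rightarrow N(0,\mathrm{Id}),\qquad V=F^{-1}\sum_x\xi_x\xi_x^\top\to\mathrm{Id}\ \text{ in probability}.$$

For $z\in\sqrt F(\mathcal M_L-m)$ put

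$$\Lambda(z)=\ell(m+z/\sqrt F)-\ell(m)=\sum_x\log\big(1+\xi_x\cdot z/\sqrt F\big).$$

(a) Every argument of the logarithm lies in $[0,b]$, where $b=\max_{n,k}1/P_m(k\mid n)\ge1$. For $0\le1+y\le b$, Taylor's formula gives $\log(1+y)\le y-y^2/(2b^2)$. With probability tending to one, $V\succeq\frac12\mathrm{Id}$. Then, since $\max\Lambda\ge0$, every $z\in S_c$ satisfies

$$-c\le\Lambda(z)\le|Z||z|-\frac{|z|^2}{4b^2},\qquad\text{so}\qquad|z|\le R:=4b^2|Z|+2b\sqrt c.$$

(b) Fix $c$, so that $R=O_p(1)$. From $\log(1+y)=y-y^2/2+O(|y|^3)$ we get, uniformly over $|z|\le R$,

$$2\Lambda(z)=2Z\cdot z-z^\top Vz+O_p(F^{-1/2})=|Z|^2-|z-Z|^2+o_p(1).\tag{7}$$

By (a) this applies at the maximiser of $\Lambda$, which proves (b).

(c) The ball $|z|\le R$ contains the ball with centre $Z$ and radius $\sqrt{2c}$. With probability tending to one it also contains $S_c$ and, as $m$ is interior, lies in the domain of $\Lambda$. So (7) gives $2\max\Lambda=|Z|^2+o_p(1)$. Hence $2(\max\Lambda-\Lambda(z))=|z-Z|^2+o_p(1)$ uniformly over $|z|\le R$, and $S_c$ is the set where the left side is at most $2c$. ∎

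**Proof of Proposition 3.** Part (i) is immediate from (1). Part (ii) follows from (i) and Lemma 3(b), because $|Z|^2\Rightarrow\chi^2_L$.

(iii) There is $\delta>0$ such that every prior $\rho$ with moments within $\delta$ of $m$ has $I(\rho)$ within $\epsilon$ of $\mathcal I_L(m)$. Otherwise a weak limit point of counterexamples would have moments $m$ and information outside $\mathcal I_L(m)$. By Lemma 3(a), $\hat M_c$ lies within $O_p(\sqrt{(1+c)/F})$ of $m$, which proves the first claim. The second follows from the same radius, since by (6) both ends are Lipschitz near an interior point.

(iv) The convexity statements follow from (6). By (i), $I\in\hat C_c$ exactly when some $u\in\hat M_c$ satisfies $I_{\rm lo}(u)\le I\le I_{\rm hi}(u)$. If either inequality is strict at $m$, then by continuity and Lemma 3(a) it holds on all of $\hat M_c$ with probability tending to one. This settles the case where both are strict.

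Suppose $I=I_{\rm hi}(m)>I_{\rm lo}(m)$. In the coordinates of Lemma 3, let $\gamma\ne0$ be the gradient of $I_{\rm hi}$ at $m$, and let $e=\gamma/|\gamma|$. Differentiability and Lemma 3(a),(c) give

$$\frac{\sqrt F}{|\gamma|}\Big(\sup_{\hat M_c}I_{\rm hi}-I\Big)=\sup_{z\in S_c}e\cdot z+o_p(1)=e\cdot Z+\sqrt{2c}+o_p(1).$$

Outside an event of vanishing probability, $I$ is covered if this quantity is positive and is not covered if it is negative. So the coverage tends to $P(N(0,1)>-\sqrt{2c})=1-\alpha/2$. For the lower end, apply the same argument to $-I_{\rm lo}$ and $-I$. ∎

**Proof of Proposition 4.** Give each point of $(0,1)$ weight $2$, and give $0$ and $1$ weight $1$. We first show that the support $T$ of any prior $\rho$ with moments $u$ has total weight greater than $L$. If not,

$$w(q)=\prod_{\tau\in T}|q-\tau|^{\mathrm{weight}(\tau)}$$

is, on $[0,1]$, a non-negative polynomial of degree between $1$ and $L$, with $\mathbb E_\rho w=0$. Its expectation is then a non-constant affine function of the moments that is non-negative on $\mathcal M_L$ and zero at $u$. This is impossible at an interior point.

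Now let $\rho$ attain $H_-(u)$, let $a$ be a subgradient of $H_-$ at $u$, and put
$$g(q)=H_-(u)+\sum_{j=1}^La_j(q^j-u_j).$$
The subgradient inequality at the moments of point masses gives $g\le h$, while $\mathbb E_\rho g=\mathbb E_\rho h$. So $g=h$ on $T$, and $g'=h'$ on $T\cap(0,1)$. The polynomials from two subgradients therefore differ by a polynomial of degree at most $L$ with more than $L$ zeros, counted with multiplicity. So the subgradient is unique and $H_-$ is differentiable at $u$. The same argument, with $g\ge h$, applies to $H_+$. By (6), both ends are differentiable.

If an end has zero gradient, (6) gives $a_2=\dots=a_L=0$, so $g$ is affine. Since $h$ is strictly concave, $T\subseteq\{0,1\}$ when $g\le h$, and $T$ is a single point when $g\ge h$. In both cases $T$ has weight at most $2$, which is impossible for $L\ge2$.

Finally, the width $H_+-H_-$ is concave and non-negative. By Proposition 2 it is not identically zero, because $h$ is not a polynomial. It is therefore positive at every interior point. ∎
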